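# ConvNets Landscape without Weight Sharing: Sharp Curvature and Barrier Bounds for Globally Pooled Matricized Networks

Claude

*Autonomous unpublished manuscript*

Abstract—**A convolutional network is a product of Toeplitz matrices and activation matrices. We ask what remains of its minima when the Toeplitz entries that carry kernel weights may move independently. We consider stride-one ReLU networks of fixed architecture with circular padding, global average pooling over $d$ positions in dimension $D\in\{1,2\}$, and cross-entropy loss. Weights and pixels are bounded, and the dataset is otherwise arbitrary. A minimum with locally constant activations can survive untying only if its Hessian is within $O(1/d)$ of the outer-product part. The least eigenvalue after untying exceeds that of the neglected part by at most $O(d^{-2/(D+2)})$. From any starting point, the untied network has a path that raises the loss by $O(d^{-2})$ and ends at most $O(1/d)$ above the loss of any given ensemble of bounded networks. If the path must respect the original weight bound, it can end at most $O(d^{-1/2})$ above that loss in 1D and $O(d^{-1/3})$ above it in 2D. Explicit examples show that none of these five rates can be improved.**

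## I. Introduction

The Hessian of a convolutional network (ConvNet) is easier to study once each convolution is written as a matrix. Meshkov, Kiselev and Grabovoy [1], continuing [2], use this representation to bound the Hessian norm near a minimum. Two simplifications precede their estimates. They discard the term $\mathbf H_F$, which contains the second derivatives of the network. They then bound the remaining outer-product term $\mathbf H_O$ through the larger network whose parameters are the matrix entries. The loss incurred in these two steps is not quantified there.

In this work we study both steps for stride-one networks with circular padding and global average pooling over $d$ positions, and find that they are linked. After untying, $\mathbf H_O$ has bounded trace in a space of dimension proportional to $d$. It can therefore offset the negative curvature of $\mathbf H_F$ in only a few directions. The term that was discarded decides whether the minimum becomes a saddle.

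The minima that do survive are either shallow or nearly optimal. In the untied network the image size plays the role that width plays in overparameterized models, even with one channel per layer.

For a fixed architecture with bounded weights and pixels, our contributions are the following.

- At a minimum with locally constant activations that survives untying, we prove $\|\mathbf H-\mathbf H_O\|=O(1/d)$. This rate is optimal. Without survival, the error can be constant even at a global minimum.
- We show that the untied network escapes every valley lying more than $O(1/d)$ above a bounded ensemble, across a barrier of $O(d^{-2})$. Both rates are optimal, whereas the barrier for the ConvNet can be constant.
- We show that if the entrywise weight bound of [1] is kept after untying, the optimal distance to an ensemble becomes $d^{-1/(D+1)}$. Thus 1D and 2D convolutions behave differently.

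Optimality refers to the dependence on $d$, in the worst case over datasets, and is shown on specific small architectures.

## II. Related Work

**Relaxing weight sharing.** D'Ascoli et al. [3] embed a ConvNet in a fully connected network and study the relaxed training experimentally. The closest theoretical work is that of Nordenfors, Ohlsson and Flinth [4]. They show that equivariant stationary points remain stationary under augmented training and *may* become unstable. Xie and Smidt [5] show that equivariance constraints can obstruct optimization and observe that relaxing them sometimes helps. Mori and Weber [6] compare the training dynamics of tied and untied models. We know of no earlier result that forces instability under untying for a class of deep architectures or determines its rate.

**Hessian structure.** The Toeplitz analysis in [7] concerns the rank of the Hessian. For ReLU networks the diagonal blocks of $\mathbf H_F$ vanish [8]. Splitting a neuron can turn a minimum into a saddle [9], [10], and our Theorem 1 is a spatial counterpart that adds no neurons. Its proof averages over plane waves, as in [11].

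**Valleys and barriers.** Existing guarantees use large width [12], [13], many parallel branches [14], dropout stability [15], or a layer with at least as many neurons as samples [16]. Theorem 3 needs no condition on the number of channels or samples. It combines the greedy approximation step of [17] with the idea of silencing units before reprogramming them [12], [15]. The balance between interface cost and long-range cost in Theorem 6 is modelled on microstructure arguments such as [18].

## III. Preliminaries

### A. General notation

Images are indexed by $\mathbb T=\mathbb Z_m^D$, where $D\in\{1,2\}$ and $d=m^D$. Let $\mathcal K_l=\{0,\dots,k_l-1\}^D$, let $\sigma$ be the ReLU, and set $\mathbf x^{(0)}=\mathbf x$. For $l=1,\dots,L$, define

$$\mathbf x^{(l)}_t=\sigma\Big(\sum_{j\in\mathcal K_l}\mathbf W^{(l)}_{t,j}\mathbf x^{(l-1)}_{t+j}\Big),\qquad \phi_t=\mathbf V_t\mathbf x^{(L)}_t,\qquad z=\frac1d\sum_{t\in\mathbb T}\phi_t .$$

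We call $\mathbf V_t$ the *head* and $\phi_t\in\mathbb R^K$ the *local logit* at $t$. Biases may be added to every layer in Theorems 1, 3 and 5. Our examples have none.

Let $\theta_t\in\mathbb R^P$ collect the weights at position $t$. The *matricized network* has the free parameter $\Theta=(\theta_t)_{t\in\mathbb T}$, so the structural zeros of the Toeplitz matrices stay fixed. The ConvNet is the case $\Theta=\mathbf Q\theta:=(\theta,\dots,\theta)$.

Put

$$r=\sum_{l\ge2}(k_l-1),\qquad \mathcal R=\{0,\dots,r\}^D,\qquad \mathcal N=\mathcal R-\mathcal R,\qquad \rho=(2r+1)^D .$$

The local logit $\phi_t$ depends only on the weights in the *window* $t+\mathcal R$.

A dataset is a finitely supported distribution on labelled images, that is, a weighted sample. We write $\mathbb E$ for the average over it. It is *shift-invariant* if translating the images preserves it. For a logit function $g$, let $\mathcal F(g)$ be its mean cross-entropy and let $\|g\|^2=\mathbb E|g(\mathbf x)|^2$. The two losses are

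$$\widetilde{\mathcal L}(\Theta)=\mathcal F(z(\Theta;\cdot)),\qquad \mathcal L(\theta)=\widetilde{\mathcal L}(\mathbf Q\theta).$$

The *barrier* of a continuous path is its largest loss minus its initial loss.

### B. Assumptions

**Assumption 1.** *The architecture is fixed and $m\ge2\sum_l k_l$. Pixel entries are at most $W_x$ in absolute value. The weights at the point under study lie in $[-w,w]$.*

This assumption holds throughout. Positive constants $\kappa$ and $c$ may change between lines. They depend only on the architecture, $D$, $w$ and $W_x$, and never on $d$ or the dataset.

A point is *regular* if the ReLU activation pattern of every training image is constant in a neighbourhood of it in $\Theta$-space. Regularity is required only in Section IV.

### C. Approximation and Decomposition

Let $\mathbf p=\operatorname{softmax}(z)$ and $\mathbf A=\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top$, so that $0\preceq\mathbf A\preceq\frac12\mathbf I$. At a regular point, the ConvNet Hessian is

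$$\mathbf H=\mathbf H_O+\mathbf H_F,\qquad \mathbf H_O=\mathbb E\,\mathbf J^\top\mathbf A\mathbf J,\qquad \mathbf H_F=\mathbb E\sum_i(\mathbf p-\mathbf y)_i\nabla^2_\theta z_i ,$$

where $\mathbf J=\partial z/\partial\theta$. We split $\widetilde{\mathbf H}:=d\,\nabla^2\widetilde{\mathcal L}=\widetilde{\mathbf H}_O+\widetilde{\mathbf H}_F$ in the same way. With this normalization, $\mathbf H$ is the compression of $\widetilde{\mathbf H}$ by the isometry $\mathbf Q/\sqrt d$, and likewise for the two parts.

The gradient $G=\nabla\mathcal F(z)$ satisfies $\|G\|\le\sqrt2$, and

$$0\le\mathcal F(z+u)-\mathcal F(z)-\langle G,u\rangle\le\tfrac14\|u\|^2. \tag{1}$$

If the labels have conditional law $\operatorname{softmax}(g)+\pi$, then

$$\mathcal F(z)-\mathcal F(g)=\mathbb E\,\mathrm{KL}(g,z)-\mathbb E\langle\pi,z-g\rangle. \tag{2}$$

Here $\mathrm{KL}(g,z)$ is the Kullback–Leibler divergence between the two softmax distributions. It is convex in $z$, and $\mathbf A$ is positive definite on centered vectors. Hence, for bounded $g$,

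$$\mathrm{KL}(g,z)\ge c\min(|\Delta|,|\Delta|^2), \tag{3}$$

where $\Delta$ is the centered part of $z-g$. In examples with two classes, $z$ denotes the difference of the two logits.

## IV. Hessian of the Matricized Network

### A. Hessian Structure

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\mathbf Q\theta$ be regular.*

1. *$\widetilde{\mathbf H}_O\succeq0$ and $\tau:=\operatorname{tr}\widetilde{\mathbf H}_O\le\kappa$.*
2. *$\widetilde{\mathbf H}_F$ has trace zero and norm at most $\kappa$. Its block $(t,t')$ vanishes unless $t'-t\in\mathcal N$.*
3. *If the dataset is shift-invariant and $\nabla\mathcal L(\theta)=0$, then $\nabla\widetilde{\mathcal L}(\mathbf Q\theta)=0$.*

Part 3 is a case of the stationarity result in [4].

### B. From minima to saddles

Let $\|\cdot\|_*$ be the nuclear norm. Let $\operatorname{neg}(\widetilde{\mathbf H})$ be the sum of the absolute values of the negative eigenvalues of $\widetilde{\mathbf H}$. The next two statements are proved in Appendix B.

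**Theorem 1.** *For every dataset and every regular point $\mathbf Q\theta$,*

$$\operatorname{neg}(\widetilde{\mathbf H})\ge\frac d{2\rho}\|\mathbf H_F\|_*-\tau, \tag{4}$$

$$\lambda_{\min}(\widetilde{\mathbf H})\le\lambda_{\min}(\mathbf H_F)+\kappa\,d^{-2/(D+2)}. \tag{5}$$

Since $\mathbf H_F$ has trace zero, its least eigenvalue is negative whenever it is nonzero.

**Corollary 1.** *Let $\theta$ be a local minimum of $\mathcal L$ with $\mathbf Q\theta$ regular.*

1. *If $\mathbf Q\theta$ is a local minimum of $\widetilde{\mathcal L}$, then $\|\mathbf H-\mathbf H_O\|_*\le2\rho\tau/d$.*
2. *If the dataset is shift-invariant and $\|\mathbf H_F\|_*>4\rho\tau/d$, then $\mathbf Q\theta$ is a strict saddle of $\widetilde{\mathcal L}$ with at least $c\,d\,\|\mathbf H_F\|_*$ negative eigenvalues.*

Part 1 supplies an error term for the approximation $\mathbf H\approx\mathbf H_O$ of [1], at minima that survive untying. The example below, constructed in Appendix C, shows how far this can go.

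**Theorem 2.** *For each $D$ there are a fixed architecture, weights $\theta^*$ and constants $c_0,c>0$ with the following property. For all large $m$ there are two shift-invariant datasets with $W_x=2$. On each, $\theta^*$ is a global minimum of $\mathcal L$ and $\mathbf Q\theta^*$ is a regular critical point of $\widetilde{\mathcal L}$.*

1. *On the first, $\mathbf Q\theta^*$ is a local minimum of $\widetilde{\mathcal L}$ and $\|\mathbf H_F\|=c_0/d$.*
2. *On the second, $\lambda_{\min}(\mathbf H_F)=-c_0$ and $\lambda_{\min}(\widetilde{\mathbf H})\ge-c_0+c\,d^{-2/(D+2)}$.*

On the second dataset, Corollary 1 shows that a global minimum of the ConvNet becomes a saddle with order $d$ negative directions.

## V. Convolutions and Barriers

### A. Escaping a valley

We now allow arbitrary points, including those at which the Hessian does not exist. Call $g=\frac1d\sum_s g_s$ a *$\Gamma$-ensemble* if each $g_s$ is a convex combination of local logits $\phi_s(\Xi;\cdot)$, each of norm at most $\Gamma$. The parameters $\Xi$ range over matricized networks of the given architecture. Any average of ConvNets whose local logits are bounded by $\Gamma$ is an example. The next two statements are proved in Appendix D.

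**Theorem 3.** *Let $\Gamma\ge1$, let $g$ be a $\Gamma$-ensemble, and suppose $\|\phi_t(\Theta;\cdot)\|\le\Gamma$ for all $t$. For every dataset, the matricized network has a path from $\Theta$ whose barrier is at most*

$$25\rho^2\Gamma^2/d^2$$

*and whose final loss is at most*

$$\mathcal F(g)+110\rho\Gamma^2/d .$$

With biases, the comparison extends to ConvNets of any width that have the same receptive field and global average pooling.

**Corollary 2.** *Suppose the layers have biases, with any positive numbers of channels. Let $g$ be the average over positions of a fixed continuous function of the receptive field, and let $\epsilon>0$. For all large $d$ and every dataset, each $\Theta$ satisfying Assumption 1 starts a path with barrier $O(d^{-2})$ and final loss at most $\mathcal F(g)+\epsilon$. The threshold on $d$ and the implied constant may also depend on that function and on $\epsilon$, but not on the dataset or on $\Theta$.*

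Both rates in Theorem 3 are attained, as Appendix E shows.

**Theorem 4.** *Consider one hidden layer, one input channel, one hidden channel and two classes.*

1. *For every kernel size and every $m$ allowed by Assumption 1, there are a shift-invariant dataset and ConvNets $\theta^*,\bar\theta$, with weights and pixels in $[-1,1]$, such that $\mathcal L(\bar\theta)\le\mathcal L(\theta^*)-1/5$. Every path from $\theta^*$ to a lower loss has barrier at least $1/200$ in the ConvNet and at least $c/d^2$ in the matricized network.*
2. *For kernel size one, there are a shift-invariant dataset and an average $g$ of two ConvNets, with local logits bounded by $2$, such that every $\Theta$ satisfies $\widetilde{\mathcal L}(\Theta)\ge\mathcal F(g)+c/d$.*

### B. Bounded weights in 1D and 2D

The path of Theorem 3 multiplies some heads by factors up to $2\rho$. Forbidding this changes the rate. Let $\mathcal B$ be the set of all $\Theta$ whose entries lie in $[-w,w]$. The proofs of the next two theorems are in Appendices F and G.

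**Theorem 5.** *Let $\Theta\in\mathcal B$, let $g$ be a convex combination of networks in $\mathcal B$, and let $1\le n\le m$ be an integer. For every dataset there is a path in $\mathcal B$ from $\Theta$ with barrier at most $\kappa n^D/d$ and final loss at most*

$$\mathcal F(g)+\kappa\Big(\frac1n+\frac{n^D}d\Big).$$

*For $n=\lceil d^{1/(D+1)}\rceil$, the excess over $\mathcal F(g)$ is $O(d^{-1/(D+1)})$.*

**Theorem 6.** *For each $D$ there is a fixed architecture with the following property for $w=W_x=1$. For infinitely many $m$, there are a shift-invariant dataset and an average $g$ of two ConvNets in $\mathcal B$ such that*

$$\min_{\Theta\in\mathcal B}\widetilde{\mathcal L}(\Theta)\ge\mathcal F(g)+c\,d^{-1/(D+1)} .$$

To imitate two ConvNets, the untied network must divide the image between them. Regions of side $n$ lose a fraction $1/n$ of the outputs at their interfaces. They also provide only $d/n^D$ separate samples of the mixture. Theorem 6 shows that one of these two costs is unavoidable.

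## VI. Discussion

The worst-case rates are collected below. Each has an upper bound and a matching example.

| Quantity | 1D | 2D |
|---|---|---|
| Norm of $\mathbf H_F$ at a regular minimum that survives untying | $d^{-1}$ | $d^{-1}$ |
| Excess of $\lambda_{\min}(\widetilde{\mathbf H})$ over $\lambda_{\min}(\mathbf H_F)$ | $d^{-2/3}$ | $d^{-1/2}$ |
| Barrier for leaving a suboptimal valley | $d^{-2}$ | $d^{-2}$ |
| Final loss above a bounded ensemble | $d^{-1}$ | $d^{-1}$ |
| The same, with weights confined to $[-w,w]$ | $d^{-1/2}$ | $d^{-1/3}$ |

These results concern the two simplifications in [1], not the constants in its norm estimates. They have several limitations.

- We do not claim optimal dependence on depth or kernel size, nor optimality of the barrier in Theorem 5.
- The proofs use the fact that one position influences the logits by $O(1/d)$. They do not cover global max pooling.
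- The descent directions and paths remain available if the structural zeros are also freed, but the lower bounds assume that these zeros stay fixed.
- We prove that the paths exist, not that gradient descent follows them.

## VII. Conclusion

For globally average-pooled ReLU ConvNets with bounded weights and pixels, the matricized landscape differs from the original one by amounts that the image size determines. A regular minimum survives only when the outer-product approximation is accurate to order $1/d$. Any valley that remains well above a bounded ensemble has depth at most of order $d^{-2}$. The matching examples show that these estimates cannot be strengthened without further assumptions.

## Appendix A. Proof of Lemma 1

*Proof.* Near a regular point, each $\phi_t$ is a polynomial that is affine in the parameters of each layer. It involves a bounded number of parameters. Its first and second derivatives at the point are bounded by $\kappa$.

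Each $\theta_t$ enters at most $|\mathcal R|$ local logits, so $\|\partial z/\partial\theta_t\|_F\le\kappa/d$. Therefore

$$\tau\le\frac d2\sum_t\mathbb E\|\partial z/\partial\theta_t\|_F^2\le\kappa .$$

Positivity follows from $\mathbf A\succeq0$.

Next,

$$\widetilde{\mathbf H}_F=\sum_t\mathbb E\sum_i(\mathbf p-\mathbf y)_i\nabla_\Theta^2\phi_{t,i}.$$

Its diagonal vanishes because $\phi_t$ is affine in each parameter. Two positions share a window only if their difference lies in $\mathcal N$. Each row thus has boundedly many nonzero entries, all bounded, which bounds the norm.

For shift-invariant data, the $d$ blocks of $\nabla\widetilde{\mathcal L}(\mathbf Q\theta)$ are equal. Their sum is $\nabla\mathcal L(\theta)$, which gives part 3. □

## Appendix B. Proof of Theorem 1 and Corollary 1

*Proof.* For $j\in\mathcal N$, put $\mathbf S_j=\frac1d\sum_t(\widetilde{\mathbf H}_F)_{t,t+j}$. By Lemma 1, $\mathbf H_F=\sum_j\mathbf S_j$.

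*Inequality (4).* Let $\|\mathbf Y\|\le1$. The block matrix with $\mathbf Y$ in every position $(t,t+j)$ and zeros elsewhere has norm at most one. Its inner product with $\widetilde{\mathbf H}_F$ is $d\langle\mathbf Y,\mathbf S_j\rangle$. Duality gives $d\|\mathbf S_j\|_*\le\|\widetilde{\mathbf H}_F\|_*$, and hence

$$\|\widetilde{\mathbf H}_F\|_*\ge\frac d\rho\|\mathbf H_F\|_* .$$

Let $\Pi$ project onto the negative eigenspace of $\widetilde{\mathbf H}_F$. That matrix has trace zero, so

$$-\operatorname{neg}(\widetilde{\mathbf H})\le\operatorname{tr}(\Pi\widetilde{\mathbf H})\le\tau-\tfrac12\|\widetilde{\mathbf H}_F\|_* .$$

The last two displays prove (4).

*Inequality (5).* Let $u$ be a real unit eigenvector for $\lambda_{\min}(\mathbf H_F)$. For an integer $q\le m$, the vectors

$$u_\omega=d^{-1/2}\big(e^{i\langle\omega,t\rangle}u\big)_{t\in\mathbb T},\qquad \omega\in\tfrac{2\pi}m\{0,\dots,q-1\}^D,$$

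are orthonormal. Thus $\sum_\omega u_\omega^*\widetilde{\mathbf H}_Ou_\omega\le\tau$. The quadratic form of $\widetilde{\mathbf H}_F$ is real, so

$$u_\omega^*\widetilde{\mathbf H}_Fu_\omega=\sum_{j\in\mathcal N}u^\top\mathbf S_ju\,\cos\langle\omega,j\rangle\le\lambda_{\min}(\mathbf H_F)+\kappa(q/m)^2 .$$

Averaging over $\omega$ gives

$$\lambda_{\min}(\widetilde{\mathbf H})\le\lambda_{\min}(\mathbf H_F)+\kappa(q/m)^2+\tau q^{-D}.$$

Take $q=\lceil m^{2/(D+2)}\rceil$.

*Corollary 1.* At a local minimum of $\widetilde{\mathcal L}$, the left side of (4) is zero, which gives part 1. In part 2, the point is critical by Lemma 1, and (4) gives $\operatorname{neg}(\widetilde{\mathbf H})\ge d\|\mathbf H_F\|_*/(4\rho)$. Every eigenvalue is at least $-\kappa$, so the count follows. □

## Appendix C. Proof of Theorem 2

*Proof.* Take two input channels, two hidden layers with one channel each, $k_1=1$, $k_2=2$, and three classes. Write the first-layer weights as $(a_t,\alpha_t)$ and the second-layer weights as $W_{t,j}$. Put

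$$\mathbf v_1=(2,-1,-1)/\sqrt6,\qquad \mathbf v_2=(0,1,-1)/\sqrt2 .$$

The point $\theta^*$ has $a=1$, $\alpha=0$, $W_j=2^{-D}$ and $\mathbf V=\mathbf v_1$.

*The data.* Let $\Omega$ be a nonempty set of nonzero frequencies in $\frac{2\pi}m\mathbb Z^D\cap(-\pi,\pi]^D$. Let $\xi_t=\cos(\langle\omega,t\rangle+\varphi)$, with $\omega$ uniform on $\Omega$ and $\varphi$ uniform on the $4m$ multiples of $2\pi/(4m)$. Let $\xi'$ be an independent copy and $\varepsilon$ an independent uniform sign. The image is

$$\mathbf x_t=(1+\xi_t/2,\ \varepsilon+\xi'_t).$$

At $\theta^*$ all pre-activations are at least $1/2$, so the point is regular. Since $\sum_t\xi_t=0$, the logit is $\mathbf v_1$ on every image.

Give the labels the law $\operatorname{softmax}(\mathbf v_1)+\eta\varepsilon\mathbf v_2$, which is a probability vector for $0\le\eta\le1/10$. The dataset is shift-invariant. By (2),

$$\widetilde{\mathcal L}(\Theta)-\mathcal L(\theta^*)=\mathbb E\,\mathrm{KL}(\mathbf v_1,z)-\eta\,\mathbb E[\varepsilon\langle\mathbf v_2,z\rangle]. \tag{6}$$

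Let $c_1$ be the constant in (3) for $g=\mathbf v_1$. Set $c_0=\min(c_1/8,1/10)$ and assume $\eta\le c_0$.

*Global minimality.* Any ConvNet of this architecture outputs a fixed vector times a scalar function. The two conditional means $\mathbb E[z\mid\varepsilon=\pm1]$ are therefore parallel. Write their coordinates along $(\mathbf v_1,\mathbf v_2)$ as $(1,0)+\Delta_\pm$, and let $S=\max|\Delta_\pm|$. Parallelism means

$$\Delta_{+,2}-\Delta_{-,2}=\Delta_{+,1}\Delta_{-,2}-\Delta_{-,1}\Delta_{+,2}.$$

Hence

$$\big|\mathbb E[\varepsilon\langle\mathbf v_2,z\rangle]\big|=\tfrac12|\Delta_{+,2}-\Delta_{-,2}|\le\min(S,S^2).$$

By Jensen's inequality and (3), the first term of (6) is at least $\frac{c_1}2\min(S,S^2)$. So (6) is nonnegative on all ConvNets.

*Local form.* Near $\mathbf Q\theta^*$ every ReLU is active, and

$$z=\frac1d\sum_t\mathbf U_t(a_tx_{t,1}+\alpha_tx_{t,2}),\qquad \mathbf U_t=\sum_jW_{t-j,j}\mathbf V_{t-j}.$$

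Put $\mu_t=\langle\mathbf v_1,\mathbf U_t\rangle$, $\gamma_t=\langle\mathbf v_2,\mathbf U_t\rangle$ and $\beta_t=\langle\mathbf v_2,\mathbf V_t\rangle$. At $\mathbf Q\theta^*$ we have $\mu=a=1$ and $\alpha=\beta=\gamma=0$.

The last term of (6) equals $-\frac\eta d\sum_t\alpha_t\gamma_t$. Both terms of (6) have zero gradient at $\mathbf Q\theta^*$, so this point is critical. The matrix $\mathbf H_F$ is the Hessian of the last term on ConvNets, whose quadratic part is $-\eta\alpha\beta$. Its nonzero eigenvalues are thus $\pm\eta$.

Define

$$\hat u(\omega)=\frac1d\sum_tu_te^{i\langle\omega,t\rangle},\qquad \mathcal E(u)=|\hat u(0)|^2+\frac1{|\Omega|}\sum_{\omega\in\Omega}|\hat u(\omega)|^2 .$$

For real $u$, averaging over the phase gives

$$\mathbb E\Big(\frac1d\sum_tu_t\xi_t\Big)^2=\frac1{2|\Omega|}\sum_{\omega\in\Omega}|\hat u(\omega)|^2 .$$

The second input channel is centered and independent of the first. Consequently,

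$$\mathbb E\langle\mathbf v_1,z-\mathbf v_1\rangle^2\ge\tfrac12\mathcal E(\mu\alpha),\qquad \mathbb E\langle\mathbf v_2,z\rangle^2\ge\tfrac18\mathcal E(a\gamma),$$

where products are pointwise. Near $\mathbf Q\theta^*$, inequality (3) now gives

$$\widetilde{\mathcal L}(\Theta)-\mathcal L(\theta^*)\ge c_0\big[\mathcal E(\mu\alpha)+\mathcal E(a\gamma)\big]-\frac\eta d\sum_t\alpha_t\gamma_t. \tag{7}$$

*First dataset.* Let $\Omega$ contain all nonzero frequencies and take $\eta=c_0/d$. Parseval's identity gives $\mathcal E(u)\ge d^{-2}\sum_tu_t^2$. The right side of (7) is then nonnegative as soon as $\mu_ta_t\ge1/2$ for all $t$. This proves part 1.

*Second dataset.* Take $\eta=c_0$, $\delta=d^{-1/(D+2)}$ and $\Omega=\{\omega:0<|\omega|_\infty\le\delta\}$. For large $m$, we have $2\le|\Omega|\le\kappa\delta^{-2}$.

Consider a direction $\Delta$ in $\Theta$-space, and now let $\alpha,\beta,\gamma$ denote first variations. Then

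$$|\hat\gamma(\omega)|=|\hat\beta(\omega)|\prod_i|\cos(\omega_i/2)| .$$

Comparing second-order terms in (7) yields

$$\tfrac12\nabla^2\widetilde{\mathcal L}[\Delta,\Delta]\ge c_0\big[\mathcal E(\alpha)+\mathcal E(\gamma)\big]-c_0\sum_\omega|\hat\alpha||\hat\gamma| .$$

A frequency in $\Omega\cup\{0\}$ contributes at least $-c_0(1-2/|\Omega|)|\hat\alpha||\hat\beta|$. Any other frequency contributes at least $-c_0\cos(\delta/2)|\hat\alpha||\hat\beta|$. Both bounds are at least $-c_0(1-c\delta^2)|\hat\alpha||\hat\beta|$.

Finally, $2\sum_\omega|\hat\alpha||\hat\beta|\le|\Delta|^2/d$. Hence $\lambda_{\min}(\widetilde{\mathbf H})\ge-c_0(1-c\delta^2)$, which is part 2. □

## Appendix D. Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* We repeatedly *plant* a component $\psi=\phi_s(\Xi;\cdot)$ of $g_s$ at a position $s$. Planting sets the heads on $s+\mathcal N$ to zero, copies the hidden weights of $\Xi$ on $s+\mathcal R$, and sets the head at $s$ to $\rho$ times that of $\Xi$. Afterwards $\phi_s=\rho\psi$. Local logits outside $s+\mathcal N$ are unchanged, because their windows miss $s+\mathcal R$.

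After any number of plantings, each local logit is original, zero, or planted. Two planted logits that are still present never differ in position by an element of $\mathcal N$. A translate of $\mathcal N$ is covered by $2^D\le4$ cubes of side $r+1$, so it contains at most four of them. Therefore

$$u_s:=\sum_{t\in s+\mathcal N}\phi_t\quad\text{satisfies}\quad\|u_s\|\le M:=5\rho\Gamma .$$

*Choosing positions.* Let $z$ be the current logit function and $G=\nabla\mathcal F(z)$. Suppose that $\mathcal F(z)-\mathcal F(g)>110\rho\Gamma^2/d$. For each $s$, choose a component $\psi_s$ of $g_s$ with $\langle G,\psi_s\rangle\le\langle G,g_s\rangle$, and put

$$h_s=\langle G,u_s-\rho\psi_s\rangle .$$

Then $h_s\le3M$. Since $\frac1d\sum_su_s=\rho z$, convexity gives

$$\frac1d\sum_sh_s\ge\rho\langle G,z-g\rangle>\frac{110\rho^2\Gamma^2}d .$$

Call $s$ *good* if $h_s\ge2M^2/d$. If at most $4\rho$ positions were good, this average would be at most

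$$\frac{2M^2+12\rho M}d\le\frac{110\rho^2\Gamma^2}d ,$$

a contradiction. Since $|\mathcal N+\mathcal N|\le4\rho$, there are two good positions $s,s'$ such that $s+\mathcal N$ and $s'+\mathcal N$ are disjoint. Order them so that $\langle G,u_{s'}\rangle\le\langle G,u_s\rangle$.

*One step.* Follow three line segments in parameter space.

1. Shrink the heads on $s+\mathcal N$ to zero while doubling those on $s'+\mathcal N$. The logits move to $z+(u_{s'}-u_s)/d$. The first-order change is nonpositive, so by (1) the loss stays at most $\mathcal F(z)+M^2/d^2$.
2. Move the hidden weights on $s+\mathcal R$ to those defining $\psi_s$. Every affected head is zero, so the loss is constant.
3. Restore the heads on $s'+\mathcal N$ while raising the head at $s$ to its planted value. The logits move linearly to $z+(\rho\psi_s-u_s)/d$.

By (1), the loss at the end of the third segment is at most

$$\mathcal F(z)-\frac{h_s}d+\frac{M^2}{d^2}\le\mathcal F(z)-\frac{M^2}{d^2}.$$

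By convexity, the loss along that segment is at most the larger of its endpoint values.

The net effect is one planting at $s$. It crosses a barrier of at most $M^2/d^2$ and lowers the loss by at least $M^2/d^2$. The loss is nonnegative, so the process stops after finitely many steps, with the claimed final loss. □

*Proof of Corollary 2.* Finite sums of terms $\mathbf b\,\sigma(\text{affine function})$ are uniformly dense among continuous vector-valued functions on a compact cube [19]. Approximate the given function of the receptive field to within $\epsilon/4$ by such a sum.

Each term is a local logit $\phi_s$ of a matricized network that uses one channel per layer. To see this, assign to every pixel and every hidden position that feeds $s$ a single parent in the next layer. Use the coefficients of the affine function in the first layer, and weight one on the later parent edges. Set all other hidden weights to zero. Large biases keep the intermediate pre-activations positive, and the last hidden layer subtracts their sum and adds the required constant.

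After scaling the heads by the number of terms, the pooled approximation is a $\Gamma$-ensemble. Here $\Gamma$ is independent of $d$ and the dataset, and can be enlarged to bound the initial local logits. Apply Theorem 3 and use that $\mathcal F$ is $\sqrt2$-Lipschitz. □

## Appendix E. Proof of Theorem 4

*Proof.* Let $k$ be the kernel size, and write

$$z=\frac1d\sum_ta_t\,\sigma\Big(\sum_jW_{t,j}x_{t+j}\Big).$$

*Part 1.* Let $\mathbf e_0$ be the kernel with a single one at offset zero. Define $\theta^*$ by $a=1$, $W=\mathbf e_0$, and $\bar\theta$ by $a=1$, $W=-\mathbf e_0$. Let $z^*$ be the output of $\theta^*$. The dataset has three components:

- With weight $1/20$, the image is uniform on $\{\pm1\}^{\mathbb T}$ and the label is drawn from the logit $z^*$.
- With weight $1/20$, the image is $\mathbf 1$ and the label is drawn from the logit $z^*=1$.
- With weight $9/10$, the image is $-\mathbf 1$ and the label is the positive class.

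We have $\mathcal L(\theta^*)\ge0.9\ln2>0.62$, whereas

$$\mathcal L(\bar\theta)\le0.1\ln(1+e)+0.9\ln(1+e^{-1})<0.42 .$$

On the first two components $z^*$ is optimal, so a lower loss requires $z(-\mathbf 1)>0$. For a ConvNet this requires $\sum_jW_j<0$. A path from $\theta^*$ must therefore cross $\sum_jW_j=0$, where $z(\pm\mathbf 1)=0$. The excess loss there is at least $\mathrm{KL}(1,0)/20>1/200$.

For the matricized network, put $\delta_t=a_tW_t-\mathbf e_0$. Consider the open set on which $a_t>0$ and $|\delta_t|_1<1/2$ for all $t$. On its closure we still have $a_t>0$, and the activation pattern is that of $\theta^*$. Thus $z(-\mathbf 1)=0$, the loss is at least $\mathcal L(\theta^*)$, and on sign images

$$z-z^*=\frac1d\sum_t\frac{1+x_t}2\sum_j\delta_{t,j}x_{t+j}.$$

Since $m\ge2k$, the monomials $x_tx_{t+j}$ with $j\ne0$ are distinct. Their coefficients are $\delta_{t,j}/(2d)$. The coefficient of $x_t$ is $\sum_j\delta_{t-j,j}/(2d)$.

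A path to a lower loss must reach the boundary of the set, where $|\delta_t|_1=1/2$ for some $t$. Either some entry with $j\ne0$, at some position, has absolute value at least $1/(8k^D)$, or $|\sum_j\delta_{t-j,j}|\ge1/4$. In both cases some coefficient has absolute value at least $1/(16k^Dd)$.

The monomials are orthonormal and $|z-z^*|\le1/2$. By (2) and (3), the excess loss on the boundary is at least $c/d^2$.

*Part 2.* Let the image be uniform on $\{\pm1\}^{\mathbb T}$, with labels drawn from the constant logit $1$. The average of the two ConvNets with $a=2$ and $W=\pm1$ is $g\equiv1$.

Every matricized network has the form $z=\frac1d\sum_tb_t(1\pm x_t)$, with signs depending on $t$. If $\bar b$ is the mean of the $b_t$, then

$$\mathbb E(z-1)^2\ge(\bar b-1)^2+\bar b^2/d\ge\frac1{d+1}.$$

An affine function $Y$ of independent uniform signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $(z-1)^2\ge1/(2d+2)$ with probability at least $1/12$. Now (2) and (3) give the claim. □

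## Appendix F. Proof of Theorem 5

*Proof.* All local logits on $\mathcal B$ are bounded by $\kappa$. Choose a uniformly random cube $S\subset\mathbb T$ of side $n$. Independently choose a component $\Xi$ of $g$, with probability equal to its coefficient. Let $\Theta'$ agree with $\Xi$ on $S$ and with $\Theta$ elsewhere.

At most $\kappa n^{D-1}$ windows meet both $S$ and its complement. Hence

$$z(\Theta')-z(\Theta)=\frac1d\sum_{t\in S}\big(\phi_t(\Xi)-\phi_t(\Theta)\big)+O(n^{D-1}/d).$$

The first term has mean $\frac{n^D}d(g-z(\Theta))$. By (1), some choice satisfies

$$\widetilde{\mathcal L}(\Theta')\le\widetilde{\mathcal L}(\Theta)-\frac{n^D}d\Big[\widetilde{\mathcal L}(\Theta)-\mathcal F(g)-\kappa\Big(\frac1n+\frac{n^D}d\Big)\Big].$$

The segment from $\Theta$ to $\Theta'$ lies in $\mathcal B$ and changes at most $(n+r)^D$ local logits. Its barrier is therefore at most $\kappa n^D/d$.

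Repeat while the excess over $\mathcal F(g)$ is greater than $2\kappa(1/n+n^D/d)$. Each step lowers the loss by a fixed positive amount, so the process stops. □

## Appendix G. Proof of Theorem 6

*Proof.* Use one channel in the input and in each of two hidden layers, with $k_1=1$, $k_2=2$, and two classes. On $\mathcal B$,

$$z=\frac2d\sum_tv_t\,\sigma\Big(\sum_{j\in\{0,1\}^D}W_{t,j}\,\sigma(a_{t+j}x_{t+j})\Big),\qquad a_t,\ W_{t,j},\ v_t\in[-1,1].$$

Let $g$ be the average of the two ConvNets with $a=\pm1$, $W_j=(-1)^{j_1+\dots+j_D}$ and $v=1$. Take $m=h^{D+1}$ and $n=h^D$, where $h$ is a large multiple of four. Then $d=n^{D+1}$, and $\mathbb T$ splits into $n$ cubes of side $n$.

Put $s_t=\operatorname{sgn}a_t$, with $\operatorname{sgn}0=1$, and $u_{t,j}=W_{t,j}|a_{t+j}|$. For an edge $e=\{j,j'\}$ of $\{0,1\}^D$, define

$$\chi_{t,e}=\min(|u_{t,j}|,|u_{t,j'}|)\,\mathbb 1\{u_{t,j}u_{t,j'}<0,\ s_{t+j}=s_{t+j'}\}.$$

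The *defect* of the window at $t$ is

$$\epsilon_t=\sum_e(1-v_t\chi_{t,e}),$$

a sum of nonnegative terms. Let $\bar\epsilon$ be the mean defect. Both components of $g$ have zero defect.

*Images that measure defects.* Choose independently a uniform translate $\Lambda$ of $4\mathbb Z^D$, a uniform sign $s$, and a uniform coordinate direction $\mathbf e_i$. Put

$$x'=s\mathbb 1_\Lambda,\qquad x''=s\mathbb 1_{\Lambda+\mathbf e_i}.$$

Each window meets at most one pair $\{\lambda,\lambda+\mathbf e_i\}$ with $\lambda\in\Lambda$. It contributes to $z(x')+z(x'')-z(x'+x'')$ only if it contains both pixels of that pair and $s_\lambda=s_{\lambda+\mathbf e_i}=s$. Now use the identity

$$\sigma(u)+\sigma(u')-\sigma(u+u')=\min(|u|,|u'|)\,\mathbb 1\{uu'<0\}.$$

Since $x'$ and $x''$ have the same law, it gives

$$2\,\mathbb E(z-g)(x')-\mathbb E(z-g)(x'+x'')=-\frac{\bar\epsilon}{D4^D}. \tag{8}$$

*Images that measure cubes.* Take a uniformly translated partition into cubes of side $n$, and select each cube independently with probability $1/2$. Independently choose a uniform translate of $2\mathbb Z^D$. Let $x^\square$ equal one at the lattice points inside the selected cubes and zero elsewhere.

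*The dataset.* Give $x'$, $x'+x''$ and $x^\square$ the weights $1/2$, $1/4$ and $1/4$. Let the probability of the positive class be $(1+e^{-g})^{-1}$ plus $\eta$, $-\eta$ and $0$, respectively. Since $g$ is bounded, a small constant $\eta>0$ is admissible. The dataset is shift-invariant.

The logits are bounded on $\mathcal B$, so (2), (3) and (8) give

$$\widetilde{\mathcal L}(\Theta)-\mathcal F(g)\ge c\,\bar\epsilon+c\,\mathbb E(z-g)^2(x^\square). \tag{9}$$

If $\bar\epsilon\ge c_2/n$, for a small constant $c_2$ fixed below, the proof is complete. Assume otherwise, and fix the partition.

*Response of a cube.* Each window contains exactly one point of the lattice used in $x^\square$. After averaging over that lattice, $z(x^\square)$ is therefore the sum over selected cubes $S$ of

$$Z_S=\frac{2^{1-D}}d\sum_{t,j:\ t+j\in S}v_t\,\sigma(u_{t,j})\,\mathbb 1\{s_{t+j}=1\}.$$

The corresponding quantity for $g$ is $1/(2n)$. Jensen's inequality and the independence of the selections give

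$$\mathbb E(z-g)^2(x^\square)\ge\frac14\sum_S\Big(Z_S-\frac1{2n}\Big)^2. \tag{10}$$

Suppose $\epsilon_t<1$. Then $v_t>0$ and every $\chi_{t,e}$ is positive. So all signs $s_{t+j}$ in the window agree, exactly half of the $u_{t,j}$ are positive, and $v_t|u_{t,j}|\ge1-\epsilon_t$. It follows that

$$2^{1-D}\sum_jv_t\,\sigma(u_{t,j})\,\mathbb 1\{s_{t+j}=1\}=\mathbb 1\{s_t=1\}+O(\epsilon_t).$$

By boundedness, this also holds when $\epsilon_t\ge1$. Let $\epsilon(S)$ be the total defect of the windows contained in $S$. Summing over windows gives

$$nZ_S=\frac{\#\{t\in S:s_t=1\}}{n^D}+O\Big(\frac{\epsilon(S)}{n^D}+\frac1n\Big). \tag{11}$$

*Most cubes have nearly one sign.* At least half of the cubes satisfy $\epsilon(S)\le2c_2n^{D-1}$. Fix such a cube. An edge of $S$ with unequal signs lies in a window contained in $S$, and that window has defect at least one. There are thus at most $\kappa\epsilon(S)$ such edges.

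Join each position of the minority sign to each position of the majority sign by a path that changes one coordinate at a time, in a fixed order. Every path crosses an edge with unequal signs, and each edge lies on at most $2n^{D+1}$ paths. The majority has at least $n^D/2$ positions. The minority therefore has at most $\kappa n\epsilon(S)\le2\kappa c_2n^D$ positions.

By (11), $nZ_S$ is within $O(c_2+1/n)$ of zero or one. For small $c_2$ and large $n$, at least $n/2$ cubes satisfy $|Z_S-1/(2n)|\ge1/(4n)$. The right side of (10) is then at least $1/(128n)$, for every partition. Together with (9) and $n=d^{1/(D+1)}$, this proves the theorem. □
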